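# The Large-Population Convergence Rate of the Self-Adaptive (μ,λ)-Evolution Strategy in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the $(\mu,\lambda)$-Evolution Strategy without recombination in which every individual carries one log-normally mutated step-size and every parent has exactly $k=\lambda/\mu\ge2$ offspring. Let $d$ be the dimension, $\tau$ the learning parameter, and $v^*$ the positive root of $dv+v^2/(2\tau^2)=\ln k$. We show that no selection mechanism gives a convergence rate per generation above $v^*$, and that large populations approach this rate. On smooth strongly convex functions, on norms, and more generally on Lipschitz functions with a unique minimizer and an error bound, the algorithm converges almost surely from any initial population at rate at least $v^*-\varepsilon$, once $\mu$ is large enough. The limit rate is therefore the same on an ill-conditioned quadratic as on the sphere. We also treat rankings that agree with the distance to the optimum only up to a constant factor, which allows for local optima and noise. There the same rate holds with high probability, from a well-scaled start, for a number of generations superpolynomial in $\mu$. The required $\mu$ depends on the dimension and on the conditioning, and we give no useful estimate of it.

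**Keywords:** Evolution Strategy, self-adaptation, convergence rate, branching random walk

## 1. INTRODUCTION

Auger and Hansen [2] showed that the almost sure speed of an Evolution Strategy (ES) in finite dimension is measured by the progress of the logarithm of the distance to the optimum. They identified this rate for a scale-invariant $(1,\lambda)$-ES, which reads its step-size off the unknown distance, and showed that its best tuning bounds every adaptive $(1,\lambda)$-ES. The natural next question is what rate a real algorithm attains in a given dimension.

The known answers are partial. For the self-adaptive $(1,\lambda)$-ES on the sphere [1], and for strategies with recombination on scaling-invariant functions [14], the rate is an integral against a stationary distribution that is not known explicitly. Gissler [7] recently proved that the latter rate is positive on quadratics for a small learning rate and a large damping, and that it governs convergence near nondegenerate local minima. For the $(1+1)$-ES there are bounds up to constant factors [8, 10], and on certain quadratics the rate is inversely proportional to the condition number [8]. Strategies with several parents have been treated by approximations for large $d$ [4], and the $(\mu+1)$-ES in a homogeneous progress model [9].

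This paper gives a closed formula for Schwefel's self-adaptive $(\mu,\lambda)$-ES [12] in the limit of many parents. Fix $d\ge1$, an integer $k\ge2$ and $\tau>0$. An individual is a pair $(x,\sigma)\in\mathbb R^d\times(0,\infty)$. Each of the $\mu$ members of the population $P_n$ has exactly $k$ children

$$\sigma'=\sigma e^{\tau\xi},\qquad x'=x+\sigma'N, \tag{1}$$

where $\xi$ and $N$ are independent and standard Gaussian in $\mathbb R$ and $\mathbb R^d$. Of these $\lambda=k\mu$ children, $\mu$ are kept and form $P_{n+1}$. *Truncation selection* keeps those with the smallest values of $f$, with ties broken arbitrarily. We place the optimum at $0$ and write $r_n$ and $R_n$ for the smallest and largest value of $\|x\|$ in $P_n$. The rate in question is the positive root $v^*$ of

$$\boxed{\;d\,v+\frac{v^2}{2\tau^2}=\ln k\;},\qquad\text{that is,}\quad v^*=\tau^2\left(\sqrt{d^2+\frac{2\ln k}{\tau^2}}-d\right). \tag{2}$$

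We consider two classes of problems, indexed by $K\ge1$.

1. Selection is *$K$-consistent* if, in every generation,
$$\|x\|\le K\|\tilde x\|\quad\text{for every kept child }x\text{ and every discarded child }\tilde x. \tag{3}$$
This holds whenever children are ranked by $\|x\|$ times arbitrary factors in $[1,K]$. The factors may describe a rugged or discontinuous function, bounded noise, or an adversary.

2. A function is *$K$-regular* if it is a strictly increasing transformation of a 1-Lipschitz function $g\ge0$ that vanishes only at $0$ and satisfies
$$\operatorname{dist}\big(x,\{g\le t\}\big)\le K\,(g(x)-t)\quad\text{for }0\le t\le g(x). \tag{4}$$
Then $\|x\|/K\le g(x)\le\|x\|$, so truncation selection is $K$-consistent.

Every norm is $K$-regular for some $K$. So is every Lipschitz function that is positively homogeneous of degree one and positive away from $0$: move radially to obtain Eq. 4. A smooth strongly convex $f$ with condition number $\kappa$ is $\sqrt\kappa$-regular. Indeed, normalize $f$ so that $f(0)=0$ and $\nabla f$ is 1-Lipschitz. Then $g=\sqrt{2f}$ has $\kappa^{-1/2}\le\|\nabla g\|\le1$, and its gradient flow gives Eq. 4.

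We prove that no selection mechanism converges faster than $v^*$ (Theorem 1). For $\mu$ large, depending on $d,k,\tau,K$ and $\varepsilon$, every $K$-consistent selection achieves $v^*-\varepsilon$ from a well-scaled start, with high probability and over a superpolynomial horizon (Theorem 2). For such $\mu$, truncation selection on a $K$-regular function achieves $v^*-\varepsilon$ almost surely from any start (Theorem 3).

Section 2 explains Eq. 2 and the link with branching random walks. Section 3 proves the speed limit. Section 4 studies descendants in the absence of selection, and Section 5 shows that selection preserves enough of them. Section 6 discusses practical relevance and Section 7 concludes.

## 2. AN INTRODUCTORY EXAMPLE

The model sequence of [2] is $X_{n+1}=X_n\,\alpha\exp(N_n)$, with independent standard normal $N_n$. A single realization satisfies $\frac1n\ln X_n\to\ln\alpha$ almost surely.

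Now run $\mu$ copies, give each of them two children, and keep the $\mu$ smallest. The logarithms form a branching-selection system of the type introduced by Brunet and Derrida [6]. Bérard and Gouéré [3] proved that its speed is $\ln\alpha-c_\mu$, where $c_\mu\to\sqrt{2\ln2}\approx1.18$. For $\alpha=2$ a single realization diverges almost surely, while a large population converges. The population follows the fastest speed that some of the $2^n$ possible lines of descent attain.

The same count suggests Eq. 2. A line that converges at rate $v$ needs a step-size of about $e^{-vn}$ in generation $n$, which has probability about $e^{-nv^2/(2\tau^2)}$. It must also lie within distance $e^{-vn}$ of the optimum, which costs a further factor $e^{-dvn}$. There are $k^n$ lines to choose from.

This count is only a heuristic, because selection sees $x$ and ignores $\sigma$. Individuals that are close to the optimum by luck outnumber those with a matching step-size. Moreover, a family with a tiny step-size retains its fitness and can fill the population without making progress. The monotone coupling on which [3] relies is thus unavailable.

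We borrow two ideas from branching random walks. One is the combination of a first moment bound with an embedded branching process [5]. The other is the argument of [3] that lines which stay ahead of the selection threshold would multiply beyond $\mu$. The main new work is to show that such lines exist at the right times.

## 3. A SPEED LIMIT FOR SELF-ADAPTATION

Make each initial individual the root of an infinite $k$-ary tree, and give every other node an independent pair $(\xi,N)$, its *marks*. Eq. 1 assigns a state $(x,\sigma)$ to every node, whether or not the algorithm creates it. Then $P_n$ is a set of $\mu$ nodes of depth $n$. A *line* is a descending path.

Let $\mathcal F_n$ be generated by the marks down to depth $n$ and by any randomness used in the first $n$ selections. We always assume that $P_n$ is $\mathcal F_n$-measurable and that deeper marks are independent of $\mathcal F_n$. The initial population is deterministic, with nonzero search points. Bounding the Gaussian density by its maximum gives

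$$\mathbb P(\|x+\sigma N\|\le r)\le(r/\sigma)^d. \tag{5}$$

**THEOREM 1.** *Let $\sigma_*$ be the smallest initial step-size. There is $C=C(d,k,\tau)$ such that, for every $\mu$, every selection mechanism and every $\delta\in(0,1]$,*

$$\mathbb P\big(\exists n\ge1:\ r_n\le\delta^2n^{-4}\sigma_*e^{-v^*n}\big)\le C\mu\delta. \tag{6}$$

*In particular, $\liminf_n\frac1n\ln r_n\ge-v^*$ almost surely.*

PROOF: Put $\eta=v^*/\tau^2$, $\delta_n=\delta/n^2$ and $r=\delta_n\sigma_*e^{-v^*n}$. Consider a fixed line $(x_i,\sigma_i)$ from a root. Given its step-sizes, $x_n$ is Gaussian with covariance at least $\sigma_1^2I$. Hence

$$\mathbb P(\|x_n\|\le r,\ \sigma_n\le r)\le\mathbb E\big[(r/\sigma_1)^d(r/\sigma_n)^\eta\big]\le C'(r/\sigma_*)^{d+\eta}e^{n\tau^2\eta^2/2}=C'\delta_n^{d+\eta}k^{-n},$$

where the last step uses Eq. 2. So with probability at least $1-C'\mu\delta_n$, no node of depth $n$ has both $\|x\|\le r$ and $\sigma\le r$.

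By Eq. 5, with probability at least $1-\lambda\delta_n$ none of the $\lambda$ children created in generation $n$ has $\|x\|\le\delta_n\sigma$. When both statements hold, $r_n>\delta_nr$. Summing over $n$ gives Eq. 6, and letting $\delta\to0$ gives the last claim. □

Counting arguments of a similar kind give the general lower bounds of Teytaud and Gelly [13]. The term $v^2/(2\tau^2)$ is the extra price of finding the step-size by mutation.

## 4. DESCENDANTS WITHOUT SELECTION

From now on fix $K$ and $v\in(0,v^*)$. A *constant* depends only on $d,k,\tau,K$ and $v$.

### 4.1 Following a route

Let $Q(z,\rho)=\{(x,\sigma):\|x-z\|\le\rho,\ \rho\le\sigma\le2\rho\}$.

**LEMMA 1.** *There are constants $m\in\mathbb N$ and $L\ge1$ with the following property. Let $(x,\sigma)\in Q(z,\rho)$ and*

$$\|z'-z\|\le\rho,\qquad|\ln(\rho'/\rho)|\le vm. \tag{7}$$

*With probability at least $4k^{-m}$, a given line of $m$ mutations from $(x,\sigma)$ stays within distance $L\rho$ of $z$ and ends in $Q(z',\rho')$.*

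PROOF: By scaling, let $\rho=1$. All estimates below are uniform as $m\to\infty$. Let $G$ be the event that $\xi_1\in[0,1]$, that $\sigma_m\in[\rho',2\rho']$, and that $(\ln\sigma_i)_{1\le i\le m}$ stays within $m^{2/3}$ of the linear interpolation of its endpoints.

Given $\xi_1\in[0,1]$, the second condition asks a centered normal variable of variance $(m-1)\tau^2$ to fall in an interval of length $\ln2$ within distance $vm+O(1)$ of zero. The third condition concerns a Gaussian bridge. It is independent of the endpoints and has probability tending to one. Thus $\mathbb P(G)\ge\exp(-mv^2/(2\tau^2)-o(m))$.

Given the step-sizes, $x_m$ is Gaussian with mean $x$ and covariance $\Sigma^2I$, where $\Sigma^2=\sum_{i=1}^m\sigma_i^2$. On $G$,

$$\max(1,\rho')\le\Sigma\le\max(1,\rho')\,e^{o(m)}.$$

The ball of radius $\rho'$ around $z'$ lies within distance $2+\rho'\le3\Sigma$ of $x$. It is therefore hit with conditional probability at least a constant times $(\rho'/\Sigma)^d\ge e^{-dvm-o(m)}$.

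Since $dv+v^2/(2\tau^2)<\ln k$, we can fix $m$ so that the line ends in $Q(z',\rho')$ with probability at least $8k^{-m}$. Then choose $L$ so large that the line leaves the ball of radius $L$ around $z$ with probability at most $4k^{-m}$. □

A *route* from $(x,\sigma)$ is a sequence $(z_l,\rho_l)_{l\ge0}$ that starts at $(x,\sigma)$ and whose consecutive terms satisfy Eq. 7. A line *follows* the route if it is in $Q(z_l,\rho_l)$ at each depth $lm$, and within $L\rho_l$ of $z_l$ between depths $lm$ and $(l+1)m$.

**LEMMA 2.** *There is a constant $p>0$ such that, for any route, the following has probability at least $p$: for every $l$, at least $2^l$ lines of length $lm$ follow the route.*

PROOF: Let $Z_l$ count these lines, so that $Z_0=1$. Given the marks down to depth $lm$, $Z_{l+1}$ is a sum of $Z_l$ independent variables in $[0,k^m]$, each with mean at least 4. By Hoeffding's inequality, $Z_{l+1}\ge2Z_l$ with conditional probability at least $1-\exp(-8Z_lk^{-2m})$. Take $p=\prod_{l\ge0}\big(1-\exp(-8\cdot2^lk^{-2m})\big)>0$. □

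### 4.2 Fertile individuals

We measure progress in two ways. A *gauge* consists of a function $g$, a speed $u$ and a set $\Theta$ of offsets.

- The *Euclidean gauge* has $g=\|\cdot\|$, $u=v$ and $\Theta=\{0\}$. It is used for every $K$-consistent selection.
- The *fitness gauge* is used only for truncation selection on a $K$-regular function. It has the function $g$ of Eq. 4, a small speed $u=u_1$ fixed in Lemma 3, and $\Theta=[0,\infty)$.

The second gauge will describe how a step-size that is far too small recovers. In both gauges $g$ is 1-Lipschitz and satisfies Eq. 4.

The *coordinates* of an individual are

$$y=1/g(x),\qquad s=\sigma/g(x)^2.$$

Let $y_n$ be the smallest value of $y$ in $P_n$. In either gauge, and for every $\theta\in\Theta$,

$$\text{a child created in generation }n\text{ is kept if }\ y-\theta>K\,(y_n-\theta)^+. \tag{8}$$

We will often use the inequality $1/(t+\delta)\ge1/t-\delta/t^2$. Together with the Lipschitz property it shows that, for $0\le\theta<y$ and $\tilde y=1/g(\tilde x)$,

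$$\|\tilde x-x\|\le\frac{y-\theta}{2y^2}\quad\Longrightarrow\quad\tilde y-\theta\ge\frac{y-\theta}2\ \text{ and }\ \frac y2\le\tilde y\le2y. \tag{9}$$

Let $\Lambda\ge2$. A node with coordinates $(y,s)$ is *fertile* if, for every $l$, it starts at least $2^l$ lines of length $lm$ on which the coordinate $y^{(i)}$ at each relative depth $i\ge0$ satisfies

$$y^{(i)}-\theta\ge\Lambda^{-1}\max\big(y-\theta,\ se^{ui}\big)\quad\text{for all }\theta\in\Theta\text{ with }\Lambda s\le y-\theta. \tag{10}$$

We call these its *fertile lines*.

**LEMMA 3.** *There are constants $\Lambda$ and $u_1\in(0,v]$ such that, in either gauge, a node with any given state is fertile with probability at least $p$.*

PROOF: If no $\theta$ qualifies in Eq. 10, there is nothing to prove. Otherwise we exhibit a route and apply Lemma 2. Below, $lm\le i\le(l+1)m$.

*Euclidean gauge.* Here $\sigma\le\|x\|$. Let $l_0$ be the smallest integer with $\sigma e^{vml_0}\ge\|x\|$. Take

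$$(z_l,\rho_l)=\begin{cases}\big(x,\ \min(\sigma e^{vml},\|x\|)\big)&l\le l_0,\\[2pt]\big(0,\ \|x\|e^{-vm(l-l_0)}\big)&l>l_0.\end{cases}$$

A line that follows this route satisfies

$$\|x_i\|\le(L+1)\|x\|e^{-vm(l-l_0)^+}\le(L+1)\|x\|\min\Big(1,\ e^{2vm}\frac{\|x\|}\sigma e^{-vi}\Big).$$

This gives Eq. 10 for $\Lambda\ge(L+1)e^{2vm}$.

*Fitness gauge.* Choose a constant $A\ge L+1$ such that $q=1+1/(KA)\le e^{vm}$. Put $u_1=(\ln q)/m$ and require $\Lambda\ge2A$, so that $As\le y$. Define

$$1/\gamma_l=y-As+Asq^l,\qquad\rho_l=sq^l\gamma_l^2.$$

Let $z_0=x$, and let $z_{l+1}$ be a point of $\{g\le\gamma_{l+1}\}$ nearest to $z_l$. By Eq. 4,

$$\|z_{l+1}-z_l\|\le K(\gamma_l-\gamma_{l+1})\le K\gamma_l^2\,Asq^l(q-1)=\rho_l.$$

Also $1\le\gamma_l/\gamma_{l+1}\le q$, so $\rho_{l+1}/\rho_l\in[1/q,q]$. We thus have a route. A point within $L\rho_l$ of $z_l$ has coordinate at least

$$1/\gamma_l-L\rho_l/\gamma_l^2=y-As+(A-L)sq^l.$$

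If $\Lambda s\le y-\theta$, it follows that $y^{(i)}-\theta\ge(y-\theta)/2+se^{u_1i}/q$. Since $q\le2$, this gives Eq. 10. □

A node is fertile only with constant probability, but it is very likely to have a fertile descendant nearby. Put $\ell(w)=\lceil2\log_kw\rceil$. A node $(x,\sigma)$ is *$w$-tame* if both of the following hold.

(i) Its marks satisfy $|\tau\xi|\le w$ and $\|N\|\le e^w$. Roots are given the marks zero.

(ii) For each gauge in use, it has a fertile descendant at relative depth $\ell(w)$ with step-size in $[\sigma e^{-w},\sigma e^w]$, and the line to this descendant stays within $\sigma e^w$ of $x$.

**LEMMA 4.** *If $w$ exceeds a suitable constant, a node fails to be $w$-tame with probability at most $\exp(-w^{7/4})$, conditionally on the marks at smaller depths.*

PROOF: Let $\ell=\ell(w)$. The node and its descendants down to relative depth $\ell$ number at most $2kw^2$. Each of them has $|\tau\xi|\le w/(2\ell)$ and $\|N\|\le e^{w/2}/\ell$, except with probability $\exp(-\Omega(w^2/\ell^2))$. If all of them do, then (i) holds and every line of length $\ell$ obeys the bounds in (ii).

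Given these marks, the $k^\ell\ge w^2$ nodes at relative depth $\ell$ are fertile independently, each with probability at least $p$. The total failure probability is at most $2kw^2\exp(-\Omega(w^2/\ell^2))+2(1-p)^{w^2}$. □

## 5. CONVERGENCE UNDER SELECTION

Put

$$S=\lceil(\ln\mu)^2\rceil,\qquad T=\lceil\exp((\ln\mu)^{9/8})\rceil,\qquad\bar w=\lceil\ln\mu\rceil,\qquad C_0=8kK.$$

"For large $\mu$" means that $\mu$ exceeds a constant.

### 5.1 A likely event

Let $w_0\in\mathbb N$ and $a\ge1$ be constants, to be chosen in Section 5.2. Let $\mathcal E$ be the event that the following hold for all $n\le T$.

**(E1)** For every integer $w\ge w_0$, at most $\mu\exp(-w^{3/2})$ members of $P_n$ are not $w$-tame.

**(E2)** If $n\ge1$, at most $\mu/4$ members of $P_n$ have $\sigma>C_0\|x\|$, and none has $\sigma>e^S\|x\|$.

**(E3)** For each gauge and all $y^\circ,s^\circ$: if at least $\sqrt\mu$ members of $P_n$ satisfy $y\ge y^\circ$, $s\ge s^\circ$ and $\sigma\le C_0\|x\|$, then one of them, with coordinates $(y,s)$, has a fertile child with coordinates

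$$y'\ge y+as,\qquad\frac{as}{18\Lambda}\le s'\le\frac{as}\Lambda. \tag{11}$$

**LEMMA 5.** *For every sufficiently large $w_0$ and every $a\ge1$, we have $\mathbb P(\mathcal E^c)\le T^{-3}$ for large $\mu$, uniformly in the initial population.*

PROOF: Since $7/6>9/8$, it suffices to bound the failure probability in each generation by $\exp(-\Omega((\ln\mu)^{7/6}))$.

(E1) Given $\mathcal F_{n-1}$, the $\lambda$ children of $P_{n-1}$ are $w$-tame independently. The same holds for the roots when $n=0$. Let $b=\lfloor\mu e^{-w^{3/2}}\rfloor+1$. By Lemma 4, at least $b$ of them fail with probability at most

$$\big(e\lambda e^{-w^{7/4}}/b\big)^b\le\exp(-bw^{7/4}/2).$$

Either $w^{3/2}\ge\frac12\ln\mu$ or $b\ge\sqrt\mu$. In both cases $bw^{7/4}\ge\max\big(w^{7/4},(\frac12\ln\mu)^{7/6}\big)$ for large $\mu$. Now sum over $w$.

(E2) By Eq. 5, the children have $\sigma>C_0\|x\|$ independently, each with probability at most $1/(8k)$. Chernoff's bound gives the first claim with failure probability $e^{-\Omega(\mu)}$. The second claim fails with probability at most $\lambda e^{-S}$.

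(E3) Consider a parent with $\sigma\le C_0\|x\|$, so that $s/y\le C_0K$. Let $t=1/(y+2as)$ and $\delta=ast^2\le t/2$. Let $z$ be a point of $\{g\le t\}$ nearest to $x$. Then $g(z)=t$, and $\|z-x\|\le2Ka\sigma$ by Eq. 4. A child with

$$\|x'-z\|\le\delta,\qquad\delta/(8\Lambda)\le\sigma'\le\delta/(4\Lambda)$$

has $y'\ge1/t-\delta/t^2=y+as$ and $g(x')\in[t/2,3t/2]$. It therefore satisfies Eq. 11.

The ratio $\delta/\sigma=a(ty)^2$ lies between two positive constants. Hence a given child lands in this set with probability at least a constant $p_1>0$. It is then fertile with probability at least $p$.

As $y^\circ$ and $s^\circ$ vary, they define at most $(\mu+1)^2$ subsets of $P_n$ per gauge, and these are determined by $\mathcal F_n$. So (E3) fails with probability at most $2(\mu+1)^2(1-pp_1)^{\sqrt\mu}$. □

Write $V=\max(\|x\|,\sigma)$ and

$$M_n=\max_{P_n}\ln V,\qquad B_n=\max_{P_n}\ln(V/\sigma).$$

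On $\mathcal E$, every member of $P_0,\dots,P_T$ is $\bar w$-tame, because $\mu e^{-\bar w^{3/2}}<1$. With (E2) this gives, for $1\le n\le T$,

$$M_n\le M_{n-1}+3\bar w,\qquad B_n\le B_{n-1}+4\bar w,\qquad M_n\le S+\ln R_n. \tag{12}$$

### 5.2 Ladder times

Fix a gauge and $\theta\in\Theta$. Let $n\le T$ and $0\le h\le\min(n,S)$. We call $n$ a *ladder time with memory $h$* if $Y:=y_n-\theta>0$ and the following hold.

**(L1)** $y_{n-j}-\theta\le2KYe^{-u_1j}$ for $0\le j\le h$.

**(L2)** If $h<S$, then for every member $(x,\sigma)$ of $P_n$, its ancestor in $P_{n-h}$ has step-size at least $Yg(x)^2/K$.

For $n=0$ we also require that all members satisfy $\sigma\le C_0\|x\|$.

**PROPOSITION 1.** *The constants $w_0$ and $a$ can be chosen so that, for large $\mu$, the following hold on $\mathcal E$ at every ladder time $n$.*

*(a) If $n\le T-S$, then $y_{n+i}-\theta>Ye^{ui}$ for some $1\le i\le S$.*

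*(b) If $h=S$, then every member of $P_n$ has $\sigma\ge e^{-S^2}g(x)\,Y/y_n$.*

PROOF: The argument is deterministic. Suppose that (a) fails. Call a node of depth $n+i$, where $-h\le i\le S$, *safe* if its coordinate satisfies

$$y-\theta>2K^2Y\cdot\begin{cases}e^{u_1i}&i\le0,\\ e^{ui}&i>0.\end{cases} \tag{13}$$

By Eq. 8, a safe child of a member of the population is kept. So at most $\mu$ lines of a given length can start at a member and continue through safe nodes. We will find more.

*Step 1: typical members.* Let $\beta=u_1/4$ and $w_j=w_0+\lceil\beta j/4\rceil$. Choose $w_0$ so large that Lemma 5 applies and

$$\sum_{j\ge0}k^j\exp(-w_j^{3/2})\le\tfrac14.$$

The *ancestor of age $j$* of a member of $P_n$ is its ancestor in $P_{n-j}$. Call the member *typical* if $\sigma\le C_0\|x\|$ and, for all $0\le j\le h$, its ancestor of age $j$ is $w_j$-tame. A member of $P_{n-j}$ has at most $k^j$ descendants in $P_n$. By (E1) and (E2), at least $\mu/2$ members are therefore typical.

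*Step 2: the last sizeable step.* Choose a constant $c\in(0,1/K]$ with $c\sum_je^{w_j-\beta j}\le1/4$. Take a typical member $(x,\sigma)$ with coordinate $y$ and ancestors $(x^j,\sigma^j)$. Put

$$D=Yg(x)^2\le(y-\theta)/y^2\le g(x).$$

Let $J$ be the smallest $j\le h$ with $\sigma^j\ge cDe^{-\beta j}$. Put $J=\infty$ if there is none. By (L2), this can happen only if $h=S$.

For $j<\min(J,h)$, tameness bounds both $\|x^{j+1}-x^j\|$ and $\sigma^{j+1}$ by $\sigma^je^{w_j}\le cDe^{w_j-\beta j}$. So for $j=\min(J,S)$,

$$\|x^j-x\|\le D/4,\qquad\text{and if }j\ge1,\quad\sigma^j\le cDe^{w_{j-1}-\beta(j-1)}\le D/4. \tag{14}$$

Let $J_0$ be a constant, chosen in Step 3. We may assume $S>J_0$.

*Step 3: some typical member has $J>J_0$.* Let $j=\min(J,S)$ and $\ell=\ell(w_j)$. The ancestor of age $j$ has a fertile descendant, with coordinates $(\hat y,\hat s)$, as in the definition of tameness. By Eq. 14,

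$$\sigma^je^{w_j}\le cDe^{2w_0+2+\beta}e^{-\beta j/2}.$$

For $J_0$ large this is at most $D/(8\Lambda)$. The line from the ancestor to the fertile node then stays within $D/2$ of $x$. Eq. 9 gives

$$\hat y-\theta\ge Y/2,\qquad\hat s\le\frac D{8\Lambda}\,4y^2=\frac Y{2\Lambda}\le\frac{\hat y-\theta}\Lambda.$$

So Eq. 10 applies. Every node on the connecting line and on the fertile lines has coordinate at least $\theta+Y/(2\Lambda)$.

Fix an integer constant $i_0$ with $e^{u_1i_0}>4K^2\Lambda$. These nodes are safe at all depths up to $n-i_0$. For $J_0$ large we have $\ell\le j/4$ and $i_0\le j/4$, so the whole connecting line is safe.

If $J=\infty$, then $j=S$, and the fertile lines are safe for at least $S/2$ generations. This yields $2^{\lfloor S/(2m)\rfloor}>\mu$ safe lines, a contradiction.

If $J=j$, we also have the lower bound

$$\hat s\ge\sigma^je^{-w_j}y^2/4\ge c'Ye^{-5\beta j/4}$$

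with a constant $c'>0$. A node of depth $n+i$ on a fertile line lies at least $i+3j/4$ generations below the fertile node. By Eq. 10, its coordinate exceeds $\theta$ by at least

$$\frac{c'}\Lambda\,Ye^{ui}e^{(3u-5\beta)j/4}\ \ge\ \frac{c'}\Lambda\,e^{u_1J_0/4}\,Ye^{ui}.$$

For $J_0$ large, this gives Eq. 13 for all $i>-i_0$. The fertile lines are thus safe down to depth $n+S$, and we again obtain more than $\mu$ safe lines. This fixes $J_0$.

*Step 4: all typical members have $J\le J_0$.* At least $\mu/(2(J_0+1))$ of them share one value $J=j$. For large $\mu$ they have at least

$$\frac{\mu}{2(J_0+1)k^{J_0}}\ge\sqrt\mu$$

distinct ancestors in $P_{n-j}$. By Eqs. 9 and 14, the coordinates of these ancestors are at least

$$y^\circ=\theta+Y/2\qquad\text{and}\qquad s^\circ=cYe^{-\beta J_0}/4.$$

They also satisfy $\sigma^j\le C_0\|x^j\|$. For $j=0$ this is part of being typical. For $j\ge1$ it follows from $\sigma^j\le g(x)/4\le g(x^j)\le\|x^j\|$.

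By (E3), some member of $P_{n-j}$ has a fertile child with $\Lambda s'\le y'-\theta$ and $s'\ge as^\circ/(18\Lambda)$. A node of depth $n+i$ on its fertile lines lies at least $(i-1)^+$ generations below the child. By Eq. 10, its coordinate exceeds $\theta$ by at least

$$\frac{as^\circ e^{-v}}{18\Lambda^2}\,e^{u\,i^+}.$$

Choose $a$ so that this is larger than $2K^2Ye^{u\,i^+}$. Then the child and its fertile lines are safe down to depth $n+S$. This gives $2^{\lfloor(S-1)/m\rfloor}>\mu$ safe lines, and (a) is proved.

For (b), note that safe children at depths up to $n$ are kept by (L1) alone. Suppose that a member with coordinate $y$ has $\sigma<e^{-S^2}D'$, where $D'=(y-\theta)/y^2$. All its ancestors are $\bar w$-tame. So its ancestor of age $S$ has a fertile descendant at relative depth $\ell(\bar w)$. Both the step-size of this descendant and the distance of the connecting line from $x$ are at most

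$$(S+1)\,\sigma e^{\bar w(S+1)}\le D'/(8\Lambda)$$

for large $\mu$. By Eq. 9, $\hat s\le(y-\theta)/(2\Lambda)\le(\hat y-\theta)/\Lambda$. We now reach a contradiction exactly as in the case $J=\infty$ of Step 3.

Hence $\sigma\ge e^{-S^2}g(x)(1-\theta/y)$. Since $1-\theta/y\ge Y/y_n$, (b) follows. □

Part (a) can be iterated. Take the smallest $i$ in (a), and put $n'=n+i$ and $Y'=y_{n'}-\theta>Ye^{ui}$. For $1\le j\le i$,

$$y_{n'-j}-\theta\le Ye^{u(i-j)}\le Y'e^{-u_1j}.$$

For $i<j\le i+h$, condition (L1) at $n$ gives $y_{n'-j}-\theta\le2KY'e^{-u_1j}$. So $n'$ satisfies (L1) with memory $\min(h+i,S)$. If (L1) held at $n$ with $1$ in place of $2K$, the same is true at $n'$. In particular, a ladder time with memory $S$ starts a sequence of such times, with gaps at most $S$, that ends in $(T-S,T]$.

### 5.3 The rate is attained

**THEOREM 2.** *For all $d,k,\tau,K$ and $\varepsilon>0$ there is $\mu_0$ such that the following holds for $\mu\ge\mu_0$. Let selection be $K$-consistent, and let $P_0$ consist of $\mu$ copies of $(x_0,\sigma_0)$ with $1/K\le\sigma_0/\|x_0\|\le K$. Let $T=\lceil\exp((\ln\mu)^{9/8})\rceil$. With probability at least $1-1/T$, for all $n\le T$,*

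$$-v^*n-(\ln\mu)^4\le\ln\frac{r_n}{\|x_0\|}\le\ln\frac{R_n}{\|x_0\|}\le-(v^*-\varepsilon)n+(\ln\mu)^4.$$

PROOF: We may assume $\varepsilon<v^*$. Take $v=v^*-\varepsilon$ and use the Euclidean gauge, in which $Y=1/R_n$. Time $0$ is a ladder time with memory $0$.

On $\mathcal E$, iterate Proposition 1(a). Each time $n$ obtained satisfies $R_n\le\|x_0\|e^{-vn}$ and (L1) with memory $\min(n,S)$. It also satisfies (L2): if $n<S$, the relevant ancestor is a root, and

$$\sigma_0\ge\|x_0\|/K\ge R_n/K\ge Y\|x\|^2/K.$$

So the iteration continues until it passes $T-S$. Every $n\le T$ comes at most $S$ generations after one of these times. Eq. 12 then gives the upper bound, with an error $O(\bar wS)=O((\ln\mu)^3)$.

The lower bound follows from Theorem 1 with $\delta=e^{-S}$. The total failure probability is at most $T^{-3}+C\mu e^{-S}\le1/T$. □

An infinite run meets rare events that leave the population with very small step-sizes. On regular functions it always recovers.

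**THEOREM 3.** *For all $d,k,\tau,K$ and $\varepsilon>0$ there is $\mu_0$ such that the following holds for $\mu\ge\mu_0$. Under truncation selection on any $K$-regular function, and from any initial population, almost surely*

$$\boxed{\;-v^*\le\liminf_{n\to\infty}\frac1n\ln r_n\le\limsup_{n\to\infty}\frac1n\ln R_n\le-v^*+\varepsilon.\;}$$

PROOF: The first inequality is Theorem 1. For the last, assume $\varepsilon<v^*$, take $v=v^*-\varepsilon/2$, and define

$$\Phi_n=M_n+\frac v{u_1}B_n\ge\ln R_n.$$

We first show that on $\mathcal E$

$$\Phi_T\le\Phi_0-vT+O(S^2), \tag{15}$$

where the implied constant does not depend on the initial population. By Eq. 12, it suffices to prove the same bound for $\Phi_n$ at some $n\in(T-S,T]$.

*Step 1: a first ladder time.* Use the fitness gauge. Let $\theta=\max_{1\le j\le S}y_j$, attained at $j=n_0$. By Eq. 12, $1/\theta\le R_1\le e^{M_0+3\bar w}$.

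Put $b=B_0+4\bar wS\ge B_{n_0}$. Every member of $P_{n_0}$ has

$$\sigma\ge e^{-b}g(x)\ge e^{-b}\theta\,g(x)^2.$$

So $n_0$ is a ladder time with memory $0$ for the offset $(1-e^{-b})\theta$, with $Y=e^{-b}\theta$. By Proposition 1(a), some $j\le2S$ has $y_j-\theta>u_1e^{-b}\theta$.

Let $n_1$ maximize $(y_j-\theta)e^{-u_1j}$ over $1\le j\le2S$. The maximum is positive, so $n_1>S$. Hence $n_1$ is a ladder time with memory $S$ for the offset $\theta$, with $1$ in place of $2K$ in (L1).

Iterating gives a sequence of such times, with gaps at most $S$, that ends in $(T-S,T]$. At each of them

$$\frac{y_n-\theta}\theta\ge\exp\big(u_1n-B_0-O(S^2)\big),\qquad\ln R_n\le\ln\frac K\theta\le M_0+O(S). \tag{16}$$

*Step 2: recovery takes the whole period.* Suppose that $y_n-\theta<\theta e^{u_1S}$ at all these times, and let $n$ be the last one. Eq. 16 then implies $B_0\ge u_1T-O(S^2)$.

Proposition 1(b), Eq. 16 and $y_n\le\theta(1+e^{u_1S})$ show that every member of $P_n$ has

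$$\ln(\|x\|/\sigma)\le B_0-u_1T+O(S^2).$$

Together these two bounds give $B_n\le B_0-u_1T+O(S^2)$. Also $M_n\le M_0+O(S)$ by Eqs. 12 and 16. This proves Eq. 15 in this case.

*Step 3: recovery ends earlier.* Otherwise let $n^*$ be the first of these times with $Y=y_{n^*}-\theta\ge\theta e^{u_1S}$. Either $n^*=n_1\le2S$, or we can apply Eq. 16 at the preceding ladder time. In both cases $u_1n^*\le B_0+O(S^2)$.

For $0\le j\le S$,

$$\frac1{R_{n^*-j}}\le y_{n^*-j}\le\theta+Ye^{-u_1j}\le2Ye^{-u_1j}\le\frac{2K}{R_{n^*}}e^{-u_1j}.$$

So $n^*$ is a ladder time with memory $S$ in the Euclidean gauge. Iterating in that gauge, we reach a ladder time $n\in(T-S,T]$ with $R_n\le R_{n^*}e^{-v(n-n^*)}$. Therefore

$$M_n\le M_0-vT+\frac v{u_1}B_0+O(S^2).$$

Proposition 1(b) gives $B_n\le S^2$. This completes the proof of Eq. 15.

*Step 4: from one period to the whole run.* Let $W_n$ be the maximum of $|\tau\xi|+\ln(1+\|N\|)$ over the $\lambda$ children created in generation $n$. The $W_n$ are independent and identically distributed, with $\mathbb EW_n^2=O(\mu)$. We always have $M_n\le M_{n-1}+W_n$ and $B_n\le B_{n-1}+2W_n$. Put

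$$U_l=\max\big(\Phi_{(l+1)T}-\Phi_{lT},\ -vT\big).$$

Then $U_l$ is $\mathcal F_{(l+1)T}$-measurable, and its second moment is bounded uniformly in $l$.

Apply Lemma 5 and Eq. 15 to the process restarted from $P_{lT}$. On the complement of $\mathcal E$, use the Cauchy–Schwarz inequality. This gives

$$\mathbb E(U_l\mid\mathcal F_{lT})\le-vT+O(S^2)+O(T\sqrt\mu)\,T^{-3/2}\le-(v-\varepsilon/2)T$$

for large $\mu$. The strong law for martingale differences with bounded second moments yields $\limsup_l\Phi_{lT}/(lT)\le-v^*+\varepsilon$ almost surely.

Finally, for $lT\le n<(l+1)T$ we have $\ln R_n\le\Phi_{lT}+\sum_{j=1}^TW_{lT+j}$. The last sum is $o(l)$ almost surely, which proves the theorem. □

## 6. PRACTICAL RELEVANCE

Self-adaptation does not know the distance to the optimum. To see what this costs, we compare it with step-size rules that may know it. The following bound plays the role of Theorem 2 of [2] for populations.

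**PROPOSITION 2.** *Let $d\ge3$. Let each parent $x$ have $k$ children $x+\sigma N$, where each $\sigma>0$ is chosen by an arbitrary rule before the corresponding $N$ is drawn. For every $\mu$ and every selection mechanism, $\liminf_n\frac1n\ln r_n\ge-(\ln k)/(d-2)$ almost surely.*

PROOF: The function $\|x\|^{2-d}$ is superharmonic, so $\mathbb E\|x+\sigma N\|^{2-d}\le\|x\|^{2-d}$. Hence

$$\mathbb E\sum_{P_n}\|x\|^{2-d}\le k^n\sum_{P_0}\|x\|^{2-d}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $r_n^{2-d}\le n^2k^n$ for all large $n$. □

Eq. 2 gives

$$\frac{\ln k}d\left(1-\frac{\ln k}{2\tau^2d^2}\right)\le v^*\le\frac{\ln k}d.$$

With the usual choice $\tau=1/\sqrt d$, the rate $v^*$ is therefore at least a fraction $(1-\frac2d)(1-\frac{\ln k}{2d})$ of the bound in Proposition 2. For $d=30$ and $k=7$ this fraction exceeds $0.9$. Given enough parents, self-adaptation on any regular function comes this close to what any step-size rule with the same $k$ could achieve on any function.

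The normalized rate $dv^*$ is the large-population counterpart of the log-progress in [2]. For $k=5$ and $\tau=1/\sqrt d$ it equals $1.32$, $1.50$ and $1.57$ in dimensions $3$, $10$ and $30$, and it tends to $\ln5\approx1.61$.

These are rates per generation, and each generation costs $k\mu$ evaluations. The value of $\mu_0$ that comes out of the proof is enormous and grows with $K$. We therefore do not propose large populations as a substitute for covariance adaptation. Deterministic tree searches also converge exponentially on functions squeezed between two multiples of a norm [11]. Our results show that a classical ES does so by mutation and selection alone, at a limit rate in which $K$ does not appear.

## 7. SUMMARY AND CONCLUSION

For the self-adaptive $(\mu,k\mu)$-ES with $k$ children per parent and no recombination, the convergence rate in the limit $\mu\to\infty$ solves

$$d\,v+\frac{v^2}{2\tau^2}=\ln k$$

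in every finite dimension. The right-hand side is the growth rate of the number of lines. The first term on the left is the cost of locating the optimum, and the second is the cost of shrinking the step-size. The result is almost sure on regular functions. Under any $K$-consistent selection it holds from a well-scaled start, with high probability, over a superpolynomial horizon.

Three questions remain open here.

- For fixed large $\mu$, Theorem 3 confines the lower and upper limits to an interval of length $\varepsilon$. We have not shown that they coincide. By analogy with [3], we conjecture that the gap to $v^*$ has order $(\ln\mu)^{-2}$.
- We do not know the smallest population for which the conditioning ceases to affect the rate.
- The proof uses that every parent has exactly $k$ children. Random choice of parents, plus selection and recombination are not covered.
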